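# SOLVABLE AND UNSOLVABLE CRITERIA FOR STOCHASTIC SHORTEST PATH PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider finite stochastic shortest path problems with integer costs of both signs, and ask for which measures of the random path length an exactly optimal decision can be computed. Let the measure be the expectation of a disutility function that grows at most exponentially and has one regular tail (eventually constant, or eventually strictly monotone with a limiting index of risk aversion). We show that there is no algorithm unless the function is affine or exponential, the two cases treated by classical dynamic programming. There is also no algorithm for any law-invariant convex risk measure that is Lipschitz on $L^1$, apart from the mean, or for a smooth function of the first $q\ge2$ moments with nonzero derivative in the last. These results hold for a bounded number of states and with all policies proper. For piecewise polynomial disutilities, an algorithm exists when the costs have one sign.

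**1. Introduction.** In a stochastic shortest path problem, a traveler moves among finitely many nodes until a destination is reached. At each node the traveler picks one of several probability distributions for the next arc, and each arc has a cost of either sign. The length $S$ of the path is then a random variable whose distribution depends on the policy. Bertsekas and Tsitsiklis [4] showed that mixed signs do no harm when the aim is to minimize $ES$. Under analogs of the deterministic connectivity and positive cycle conditions, Bellman's equation has a unique solution and the usual algorithms find an optimal policy.

A traveler who cares about risk will rank policies differently, for example by an expected disutility $Ef(S)$, by a risk measure, or by mean and variance. If $f$ is affine or exponential, the cost already incurred has no bearing on later decisions, and there is a Bellman equation with one unknown per node. For other criteria this equation is lost, and the question is whether some other method can replace it. We show that, throughout three broad families of criteria, none can. No algorithm decides whether a given stationary policy is optimal, and none finds an optimal first decision, for any one of the following fixed criteria:

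(a) $Ef(S)$, where $f$ has at most exponential growth and one regular tail (Assumption 2), and is neither affine nor exponential.

(b) A law-invariant convex risk measure that is Lipschitz on $L^1$ and is not the mean plus a constant.

(c) $F(ES,\ldots,ES^q)$, where $q\ge2$ and $F$ is continuously differentiable, with nonzero derivative in its last argument, near the moments of some finitely supported rational distribution.

Examples are $ES^2$, $E(S+e^S)$, expectiles, and the mean plus a multiple of the variance. All three results come from one reduction. It needs only two gambles such that the first is preferred at some level of accumulated cost and at no level beyond it. That level serves as an origin, from which the optimal cost function carries out an arbitrary computation.

We now review earlier work. Exponential disutility was treated by Howard and Matheson [10] and by Denardo and Rothblum [6]. The affine and exponential functions are known to be the only ones whose preferences do not depend on wealth (Pfanzagl [19]; see Bell [3] for preferences that switch). Loui [15] drew the consequence for the principle of optimality in path problems, and Kupper and Schachermayer [13] proved a counterpart for risk measures. These results do not exclude other algorithms. Indeed, Bellman's equation can be restored by adding the accumulated cost to the state [2]. For costs of one sign, this gives exact algorithms for the probability of meeting a budget (Haase and Kiefer [8]) and for a variance-penalized criterion (Piribauer, Sankur, and Baier [21]). Mannor and Tsitsiklis [17] proved NP-hardness for finite-horizon mean–variance problems, and undecidability is known when there are several cost functions [22].

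The closest work is that of Piribauer and Baier [20]. For costs of both signs, they reduce the Positivity problem for linear recurrences to the threshold problems of several particular criteria, including the budget probability and the conditional value-at-risk. They leave decidability open, and remark that they know of no natural undecidable problem for a finite model with one cost function and one objective. We take three devices from them: an initial phase that accumulates a geometric amount of cost, the representation of a signed number as a difference of optimal costs, and comparison with a reference policy. Balaji et al. [1] used value iteration to simulate straight-line programs. Our treatment of criteria that are nonlinear in the distribution uses Machina's idea of a local utility function [16].

Two limitations should be noted. The results concern exact optimality and do not rule out approximation. Also, the tail condition in (a) cannot simply be deleted, and we do not classify all the functions that violate it (see Example 1).

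**2. Problem formulation.** The states are $1,\ldots,n$, and state 1 is the destination, where the process ends. Each state $i\ne1$ has a finite set of controls $U(i)$. If control $u$ is applied at $i$, then with probability $p_{ij}(u,k)$ the system moves to $j$ and the integer cost $k$ is incurred. These probabilities are rational, and finitely many are nonzero. By subdividing transitions, one obtains the format of [4] with costs in $\{-1,0,1\}$, without changing the total cost $S$.

A *policy* may use the whole history and may randomize. A *stationary policy* $\mu$ applies a fixed control $\mu(i)$ at each state $i$. We fix a number $\Lambda>1$ and consider problems that satisfy the following condition.

*Assumption* 1. There are positive numbers $v_2,\ldots,v_n$ such that

$$\sum_{j\ne1}\sum_k p_{ij}(u,k)\,\Lambda^{|k|}\,v_j<v_i,\qquad \forall\, i\ne1,\ u\in U(i).$$

Every policy is then proper, that is, it reaches the destination with probability one, and $E\Lambda^{|S|}$ is bounded over all policies. Conversely, if all stationary policies are proper, Assumption 1 holds for $\Lambda$ close enough to 1 (take for $v_i$ the largest expected number of steps to the destination).

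A *criterion* is a real function $\Phi$ on the distributions $\nu$ over the integers with $\sum_s\nu(s)\Lambda^{|s|}<\infty$. A policy is *optimal* from an initial state if the distribution of $S$ under it minimizes $\Phi$. The criterion is fixed, and the input consists of a problem satisfying Assumption 1 and an initial state. There are two tasks:

(Q1) Decide whether a given stationary policy is optimal.

(Q2) Provided an optimal policy exists, name a control that some optimal policy applies with positive probability at the first step.

We call $\Phi$ *solvable* if there are algorithms for both tasks, and *unsolvable* if there is an algorithm for neither. A *lottery* is an integer random variable with finitely many values and rational probabilities. We consider three families of criteria.

*Expected disutility.* We say that $f:\mathbb Z\to\mathbb R$ is *of order* $\Lambda$ if $f(s)\Lambda^{-|s|}$ is bounded. For such an $f$, let $\Phi=Ef(S)$, and let $J^*(i,s)$ be the infimum of $Ef(s+S)$ over policies starting at $i$. Define

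$$[TJ](i,s)=\min_{u\in U(i)}\sum_{j,k}p_{ij}(u,k)\,J(j,s+k),\qquad i\ne1, \tag{1}$$

with the convention $J(1,s)=f(s)$. Define $T_\mu$ in the same way with $u=\mu(i)$. By Assumption 1, these monotone mappings are contractions in the norm $\sup_{i\ne1,s}|J(i,s)|/(v_i\Lambda^{|s|})$. It follows in the standard way [5] that $J^*$ is the only fixed point of $T$ with finite norm, and that a policy is optimal if it attains the minimum in $J^*=TJ^*$ at every pair $(i,s)$ that it reaches.

We use the following condition on the increments $d(s)=f(s+1)-f(s)$.

*Assumption* 2. After replacing $f(s)$ by $f(-s)$ if necessary, either $d(s)=0$ for all large $s$, or $d(s)$ has a fixed nonzero sign for all large $s$ and $d(s+1)/d(s)$ converges as $s\to\infty$.

The ratio $d(s+1)/d(s)$ is a discrete index of absolute risk aversion. Assumption 2 holds for every convex or concave function with bounded increments. By Hardy's theorem that logarithmico-exponential functions are eventually monotone [9], it also holds for every $f$ of order $\Lambda$ that is given on some half-line by a real formula in arithmetic operations, exponentials, and logarithms.

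*Risk measures.* Let $\bar\nu(s)=\sum_{s'>s}\nu(s')$. For a concave nondecreasing function $w$ on $[0,1]$ with $w(0)=0$ and $w(1)=1$, put

$$\Phi_w(\nu)=\sum_{s\ge0}w(\bar\nu(s))-\sum_{s<0}\bigl[1-w(\bar\nu(s))\bigr].$$

Given a nonempty set $W$ of pairs $(w,\kappa)$ with $\kappa\ge0$, let

$$\Phi(\nu)=\sup_{(w,\kappa)\in W}\bigl[\Phi_w(\nu)-\kappa\bigr],\qquad L=\sup_{(w,\kappa)\in W}w'(0+), \tag{2}$$

and assume $L<\infty$. By Kusuoka's representation [14] and its convex extension [7, Chapter 4], every law-invariant convex risk measure that is Lipschitz on $L^1$ has this form, up to an additive constant. If $L=1$, then every $w$ is the identity and $\Phi$ is the mean plus a constant.

*Moment criteria.* These have the form

$$\Phi=F(ES,ES^2,\ldots,ES^q). \tag{3}$$

**3. Main results.** Part (a) of our first proposition is classical [4], [6], [10], and is included to complete the classification.

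PROPOSITION 1. *Let $f$ be of order $\Lambda$, let Assumption 2 hold, and let $\Phi=Ef(S)$.*

(a) *If $f(s)=a+bs$, or if $f(s)=a+br^s$ with $r>0$ a computable number, then $\Phi$ is solvable. With costs written in unary, the time is polynomial in the affine case and when $r$ is rational.*

(b) *If $f$ is neither affine nor of the form $a+br^s$ with $r>0$, then $\Phi$ is unsolvable.*

PROPOSITION 2. (a) *A criterion of the form* (2) *with $1<L<\infty$ is unsolvable.*

(b) *Let $q\ge2$. Suppose that, near the moment vector of some lottery, $F$ is continuously differentiable and its derivative in the last argument is nonzero. Then the criterion* (3) *is unsolvable.*

We first isolate the property that these criteria share. Given lotteries $X,Y$ and an integer $m\ne0$, let

$$g_f(t)=Ef(mt+Y)-Ef(mt+X),\qquad t\in\mathbb Z. \tag{4}$$

This is the advantage of $X$ over $Y$ when the cost $mt$ has already been incurred. For an integer $C\ge\Lambda$, let $\mathcal F=\mathcal F(X,Y,m,C)$ be the set of functions $f$ of order $C$ such that

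$$g_f(0)>0,\qquad g_f(t)\le0,\qquad g_f(-t)\le C^tg_f(0),\qquad\forall\,t\ge1. \tag{5}$$

We say that $\Phi$ has a *lasting reversal* if there exist $X,Y,m,C$, a lottery $Z$ with distribution $\nu_Z$, and $\delta>0$ with the following property. For any two distributions $\nu,\nu'$ in the ball

$$\mathcal B=\Bigl\{\nu\ \Big|\ \sum_s|\nu(s)-\nu_Z(s)|\,C^{|s|}<\delta\Bigr\},$$

there is an $f\in\mathcal F$, which may depend on $\nu$ and $\nu'$, such that

$$\Phi(\nu')-\Phi(\nu)=\sum_sf(s)\bigl[\nu'(s)-\nu(s)\bigr]. \tag{6}$$

In checking (5), we may replace (4) by any fixed finite sum $\sum_k\gamma_kf(mt+k)$ whose coefficients are rational, are not all zero, and add to zero. Such a sum is a positive multiple of an expression (4).

PROPOSITION 3. *A criterion with a lasting reversal is unsolvable. This remains true for problems whose numbers of states and controls are bounded by an absolute constant, and whose costs lie in a finite set depending only on the criterion.*

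PROOF. We need two lemmas. The first says that value iteration can run a Turing machine in such a way that a discounted sum of the iterates is known in advance, unless the machine halts. Machines are always started on an empty tape.

LEMMA 1. *There exist finite sets $I$ and $V$, an element $j^*\in I$, and an algorithm with the following property. Given a Turing machine $M$ and a rational $z\in(0,\frac12]$, it computes rational probability vectors $P_j(u)$ on $I$, for $j\in I$ and $u\in V$, a rational vector $\theta\in[\frac14,\frac12]^I$, and a rational $\bar\theta\in[0,1]$. If $G$ is the mapping*

$$[Gx]_j=\max_{u\in V}\sum_{l\in I}P_{jl}(u)\,x_l,$$

*then the number*

$$\omega=\sum_{t=0}^\infty z^t\,[G^t\theta]_{j^*}-\bar\theta \tag{7}$$

*is positive if $M$ halts, and is zero otherwise.*

The proof is given in the Appendix. The second lemma embeds this recursion in a shortest path problem, simultaneously for all $f\in\mathcal F$.

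LEMMA 2. *Given $X,Y,m,C$ and a Turing machine $M$, one can construct a problem that satisfies Assumption 1 with $C$ in place of $\Lambda$, and that has two states $A$ and $B$ with the following properties.*

(a) *Starting from $B$, there is never a choice of control.*

(b) *Some policy $\pi^*$ minimizes $Ef(S)$ from $A$ for every $f\in\mathcal F$.*

(c) *For every $f\in\mathcal F$, we have $J^*(A,0)<J^*(B,0)$ if $M$ halts, and $J^*(A,0)=J^*(B,0)$ otherwise.*

(d) *From $A$ or $B$, every policy has $EC^{|S|}\le4C^{k_0}$, where $k_0$ bounds $|X|$ and $|Y|$.*

PROOF. Let $\beta=1/(2C^{|m|})$, and apply Lemma 1 with $z=\beta^2$. A *descent with parameter* $\xi\in[0,1]$ is the following transition. With probability $\beta$, the cost is $-m$ and the system moves to a specified, possibly random, successor. With probability $1-\beta$, the system moves to the destination. In the latter case the cost is drawn from $X$ with probability $\xi$, and from $Y$ with probability $1-\xi$.

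Besides the destination, the states are the elements of $I$ and five states $O,R,A,B,B'$.

- At $O$ there is a descent with parameter 0 and successor $O$.
- At $R$ there is a descent with parameter $\bar\theta$ and successor $O$.
- At $j\in I$, each $u\in V$ gives a descent with parameter 0 and successor drawn from $P_j(u)$. One more control, *stop*, gives a descent with parameter $\theta_j$ and successor $O$.
- From $A$, $B$, $B'$, the system moves with probability $\beta$ and cost $m$ to $A$, $B'$, $B'$, respectively. With probability $1-\beta$ and cost 0, it moves to $j^*$, $R$, $O$, respectively.

Since $\beta C^{|m|}=\frac12$, Assumption 1 holds with weight 4 at $A,B,B'$ and weight 1 elsewhere. Part (a) is clear. Under any policy, the number $\tau$ of initial steps of cost $m$ and the number $\tau'$ of nonterminating descents are independent, and each takes the value $t$ with probability $(1-\beta)\beta^t$. Since $|S|\le|m|(\tau+\tau')+k_0$ and $EC^{|m|\tau}\le2$, part (d) follows.

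Fix $f\in\mathcal F$, and write $g=g_f$ and $h(t)=J^*(O,mt)$. Then

$$h(t)=(1-\beta)\,Ef(mt+Y)+\beta h(t-1).$$

Define vectors $N(t)\in\mathbb R^I$ by

$$J^*(j,mt)=h(t)-(1-\beta)N_j(t).$$

Substitution in $J^*=TJ^*$ gives

$$N_j(t)=\max\bigl\{\theta_j\,g(t),\ \beta\,[GN(t-1)]_j\bigr\},\qquad t\in\mathbb Z. \tag{8}$$

Because $J^*$ has finite norm and $\beta C^{|m|}<1$, we have $\beta^kN(t-k)\to0$ as $k\to\infty$. Iterating the inequality $N(t)\ge\beta GN(t-1)$ therefore gives $N(t)\ge0$. Iterating (8) as an upper bound, and using $\theta_j\le\frac12$, condition (5), and $\beta C\le\frac12$, we obtain

$$\beta\max_jN_j(-1)\le\tfrac12\sup_{k\ge1}\beta^k\max\{g(-k),0\}\le\tfrac14g(0).$$

Since $\theta_j\ge\frac14$, the first term in (8) attains the maximum at $t=0$, so $N(0)=g(0)\theta$. For $t\ge1$ the first term is nonpositive by (5), so the second term attains the maximum. Hence

$$N(t)=g(0)\,\beta^t\,G^t\theta,\qquad t\ge0. \tag{9}$$

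Let $\pi^*$ act as follows at a state $j\in I$ with accumulated cost $mt$. If $t\ge1$, it applies a control attaining the maximum in $[G(G^{t-1}\theta)]_j$. If $t=0$, it stops. Starting from $A$, this policy never visits $I$ with $t<0$, and it always attains the maximum in (8). It is therefore optimal. It does not depend on $f$, which proves (b).

Finally, let $H=\sum_{t\ge0}(1-\beta)\beta^th(t)$. Conditioning on $\tau$ and using (9), we find

$$J^*(A,0)=H-(1-\beta)^2g(0)\sum_{t\ge0}\beta^{2t}[G^t\theta]_{j^*}.$$

Similarly, $J^*(R,0)=h(0)-(1-\beta)\bar\theta g(0)$ gives

$$J^*(B,0)=H-(1-\beta)^2g(0)\,\bar\theta.$$

Thus $J^*(B,0)-J^*(A,0)=(1-\beta)^2g(0)\,\omega$, and (c) follows from Lemma 1. Q.E.D.

We can now prove Proposition 3. Fix a rational $\alpha\in(0,1)$ with $\alpha(4C^{k_0}+EC^{|Z|})<\delta$. Add to the problem of Lemma 2 an initial state with two controls. Under either control, with probability $1-\alpha$ the system moves to the destination at a cost drawn from $Z$. With probability $\alpha$ it moves at no cost to $A$ under the first control, and to $B$ under the second. Assumption 1 holds with weight 5 at the new state. By Lemma 2(d), the distribution of $S$ lies in $\mathcal B$ under every policy.

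By (6), if one policy is at least as good as another for every $f\in\mathcal F$, then it is at least as good for $\Phi$. The same is true with "strictly better" in place of "at least as good." Let $\mu$ be a stationary policy that applies the second control. If $M$ does not halt, Lemma 2 shows that $\mu$ is optimal for every $f\in\mathcal F$, and hence for $\Phi$. If $M$ halts, the first control followed by $\pi^*$ is strictly better than $\mu$ for every $f\in\mathcal F$, and hence for $\Phi$. An algorithm for (Q1) would therefore decide the halting problem.

For (Q2), we use the fact that the programs with output 1 and the programs with output 2 cannot be separated by a decidable set [23]. Given a program, let $M_i$, $i=1,2$, be a machine that halts exactly when the program has output $i$. Apply Lemma 2 to each machine, obtaining disjoint copies with states $A_i,B_i$ and a common destination. Add an initial state as before, except that the first control leads to $A_1$ and $B_2$ with probability $\alpha/2$ each, and the second leads in the same way to $B_1$ and $A_2$.

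Let $\pi_i$ apply control $i$ and then follow the policy of Lemma 2(b). If neither machine halts, both $\pi_1$ and $\pi_2$ are optimal. If $M_i$ halts, the other machine does not. Then $\pi_i$ is optimal, and it is strictly better than any policy that applies the other control with positive probability. These statements hold for every $f\in\mathcal F$, and hence for $\Phi$. So an optimal policy always exists, and an algorithm for (Q2) would separate the two sets of programs.

The sets $I$ and $V$ are fixed, and the only costs used are $0$, $\pm m$, and the values of $X,Y,Z$. This gives the last assertion. Q.E.D.

PROOF OF PROPOSITION 1. (a) Only the sign of $b$ matters, and the case $b=0$ is trivial, so let $a=0$ and $b=\pm1$. The affine case is the problem of [4] with all policies proper, and it is solved by linear programming. In the exponential case, (1) shows that $J^*(i,s)=r^sx_i$, where $x_1=b$ and

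$$x_i=\min_{u\in U(i)}\sum_{j,k}p_{ij}(u,k)\,r^kx_j,\qquad i\ne1.$$

Since $f$ is of order $\Lambda$, we have $r^k\le\Lambda^{|k|}$, so the right side is a monotone contraction. Its fixed point is the largest solution of the corresponding linear inequalities. This answers (Q1) and (Q2), in polynomial time when $r$ is rational. In general it suffices to evaluate the finitely many stationary policies, which requires only the signs of rational polynomials at $r$. These signs are computable exactly if $r$ is algebraic, and by approximation if $r$ is computable and transcendental.

(b) Suppose that Assumption 2 holds without reflection. We look for a rational combination $\tilde g(s)$ of $d(s)$ and $d(s+1)$ that is positive somewhere and nonpositive for all large $s$.

If $d$ eventually vanishes, one of $\pm d$ will do, because $f$ is not constant. Otherwise, since the combinations in question are closed under negation, we may assume that $d$ is eventually positive. Let $\rho=\lim d(s+1)/d(s)$. If $d(s+1)=\rho d(s)$ for every integer $s$, then $\rho>0$ and $f$ is affine or exponential, contrary to hypothesis. So $d(s_1+1)-\rho d(s_1)$ has a nonzero sign $\sigma$ at some $s_1$. Choose a rational $r$ with $\sigma(r-\rho)>0$, so close to $\rho$ that

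$$\tilde g(s)=\sigma\bigl[d(s+1)-r\,d(s)\bigr]$$

is positive at $s_1$. Since $\tilde g(s)/d(s)\to\sigma(\rho-r)<0$, this function is eventually negative.

Let $s_0$ be the last point at which $\tilde g$ is positive, and take $m=1$ and $g_f(t)=\tilde g(s_0+t)$. The first two conditions in (5) hold. The third holds for large $C$ because $f$ is of order $\Lambda$. If a reflection is needed, we take $m=-1$ and negate the lotteries. Equation (6) holds with $f$ itself, so Proposition 3 applies. Q.E.D.

PROOF OF PROPOSITION 2. (a) Replacing $W$ by its closure, with uniform convergence in $w$, changes neither $\Phi$ nor $L$. The functions $w$ are $L$-Lipschitz, and $\Phi_w(\nu)$ is bounded and continuous in $w$ by dominated convergence. So we may assume, by the Arzelà–Ascoli theorem, that the supremum defining $\Phi(\nu)$ is attained.

Given $w,\nu,\nu'$, let $d(s)\in[0,L]$ be the slope of the chord of $w$ between $\bar\nu(s)$ and $\bar\nu'(s)$, or a one-sided derivative if these points coincide. Let $f$ have increments $d$ and $f(0)=0$. Summation by parts gives

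$$\Phi_w(\nu')-\Phi_w(\nu)=\sum_sd(s)\bigl[\bar\nu'(s)-\bar\nu(s)\bigr]=\sum_sf(s)\bigl[\nu'(s)-\nu(s)\bigr]. \tag{10}$$

Choose a rational $r\in(0,1)$ with $r^3L>1$, and an integer $C\ge\Lambda$ with $C(r^2L-1/r)\ge L$. By the definition of $L$, there exist $(w_0,\kappa_0)\in W$ and a rational $p\in(0,1)$ such that

$$w_0(p)>c,\qquad\text{where } c=(1+r)Lp/2.$$

Choose an integer $m$ with $(m-1)(w_0(p)-c)>\kappa_0+2$. Let $Z$ equal $m$ with probability $p$, and 1 otherwise. Then $\Phi_w(\nu_Z)=1+(m-1)w(p)$. In view of (10) and $|f(s)|\le L|s|$, we can take $\delta$ so small that every $\nu\in\mathcal B$ satisfies

$$\bar\nu(0)\ge r,\qquad\bar\nu(m)\le p/2,\qquad|\Phi_w(\nu)-\Phi_w(\nu_Z)|\le1\quad\forall\,(w,\kappa)\in W.$$

By the choice of $m$, a pair $(w,\kappa)$ that attains $\Phi(\nu)$ for some $\nu\in\mathcal B$ must have $w(p)\ge c$.

Let $\nu,\nu'\in\mathcal B$, and let $w_1,w_2$ belong to maximizing pairs at $\nu,\nu'$, respectively. Then

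$$\Phi_{w_1}(\nu')-\Phi_{w_1}(\nu)\le\Phi(\nu')-\Phi(\nu)\le\Phi_{w_2}(\nu')-\Phi_{w_2}(\nu).$$

So the middle term equals (10) for some convex combination $w$ of $w_1$ and $w_2$, and this $w$ has $w(p)\ge c$. By concavity, the corresponding slopes satisfy

$$d(0)\le\frac{w(r)}r\le\frac1r,\qquad d(s)\ge\frac{w(p)-w(p/2)}{p/2}\ge rL\quad\forall\,s\ge m.$$

Take $g_f(t)=r\,d(mt+m)-d(mt)$. Then $g_f(0)\ge r^2L-1/r>0$, $g_f(t)\le0$ for $t\ge1$, and $g_f(t)\le L$ for all $t$. Hence (5) holds, and Proposition 3 applies.

(b) Let $Z$ be the lottery in the hypothesis, let $m=1$, and take an integer $C\ge\max\{3,\Lambda\}$. For small $\delta$, the mean value theorem gives (6) with $f(s)=c_1s+\cdots+c_qs^q$. The vector $c$ is as close as we wish to the gradient $c^0$ of $F$ at the moments of $Z$, and $c^0_q\ne0$. With $\Delta$ denoting the forward difference,

$$\Delta^qf(t)=q!\,c_q,\qquad\Delta^{q-1}f(t)=q!\,c_q\bigl(t+\psi(c)\bigr),\qquad\psi(c)=\frac{q-1}2+\frac{c_{q-1}}{qc_q}.$$

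Choose a rational $r$ with $\frac12<r-\psi(c^0)<1$. Take $\delta$ so small that the same inequalities hold for $c$, and that $c_q$ has the sign $\sigma$ of $c^0_q$. Then

$$g_f(t)=\sigma\bigl[r\Delta^qf(t)-\Delta^{q-1}f(t)\bigr]=q!\,|c_q|\,\bigl(r-\psi(c)-t\bigr)$$

is a combination of values of $f$ whose coefficients add to zero, because $q\ge2$. It is positive at 0 and negative for $t\ge1$, and $g_f(-t)/g_f(0)\le1+2t\le3^t$. Hence (5) holds, and Proposition 3 applies. Q.E.D.

For many criteria, the reference policy in (Q1) can be replaced by a number. Call $f$ *piecewise polynomial* if it is rational-valued and agrees with a rational polynomial on each of two half-lines $s\le s_-$ and $s\ge s_+$.

COROLLARY 1. *Let $\Phi=Ef(S)$ with $f$ piecewise polynomial and not affine, or let $\Phi=ES+\kappa\operatorname{Var}S$ with $\kappa\ne0$ rational. Then it is undecidable whether some policy makes $\Phi$ smaller than a given rational number.*

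PROOF. Both criteria have a lasting reversal, by the preceding proofs. Consider the policy $\mu$ in the proof of Proposition 3. With probability $1-\alpha$, its total cost is $Z$. Otherwise it is $m(\tau-\tau')+Y$, except that $Y$ is replaced by $X$ with probability $\bar\theta$ when $\tau=\tau'=0$. We have

$$\Pr(\tau-\tau'=t)=\frac{1-\beta}{1+\beta}\,\beta^{|t|}.$$

So the value of $\Phi$ under $\mu$ is a computable rational number. Some policy does better than this number exactly when $M$ halts. Q.E.D.

Taking $f$ to be the indicator of $\{s>0\}$ gives the budget problem left open in [20]. The next example shows that Assumption 2 cannot be omitted from Proposition 1.

EXAMPLE 1. Let $f(s)=\lfloor s/2\rfloor$, which is neither affine nor exponential. If the parity of the accumulated cost is added to the state, the change in $f$ along a transition becomes an ordinary arc cost. The criterion is therefore solvable by the methods of [4].

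Without Assumption 2, Proposition 3 still gives a necessary condition. If $f$ is of order $\Lambda$ and $Ef(S)$ is solvable, then every strict preference between two lotteries that holds at one level of accumulated cost must hold again at infinitely many higher levels and at infinitely many lower levels. We do not know whether a nonperiodic example of this kind, such as $f(s)=\lfloor s\sqrt2\rfloor$, is solvable.

**4. Constructing an optimal policy when the costs have one sign.** The problem of Lemma 2 first accumulates cost and then gives it back. We now show that, for piecewise polynomial disutilities, both signs are needed. The argument combines the lexicographic comparison of moments, as in Jaquette [11], with the truncation of accumulated cost used in [8] and [21].

PROPOSITION 4. *Let $f$ be piecewise polynomial, let Assumption 1 hold, and let the costs be all nonnegative or all nonpositive. Then the optimal value of $Ef(S)$ is a computable rational number, an optimal policy with finite memory can be computed, and there are algorithms for* (Q1) *and* (Q2).

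PROOF. By reflection we may assume that the costs are nonnegative. Every half-line $s\ge s_1$ is then invariant, so $T$ and $T_\mu$ restrict to monotone contractions on it.

For a stationary policy $\mu$, let $J_\mu(i,s)$ be the value of $Ef(s+S)$ starting from $i$. For $s\ge s_+$ this is a polynomial in $s$. Its coefficients are computable rationals, since the moments of $S$ solve nonsingular rational linear systems. We order polynomials by their values for large $s$, and apply policy iteration in this order.

Suppose that, at some state $i$, a control $u$ makes $\sum_{j,k}p_{ij}(u,k)J_\mu(j,s+k)$ smaller than $J_\mu(i,s)$ for all large $s$. Let $\mu'$ be $\mu$ with this one control changed. On some half-line we have $T_{\mu'}J_\mu\le J_\mu$, and hence

$$J_{\mu'}\le T_{\mu'}J_\mu\le J_\mu,$$

with strict inequality at $i$. So no policy is repeated, and the iteration ends.

For the final policy $\mu$, bounds on the roots of finitely many polynomials give a computable $s_1\ge s_+$ such that $TJ_\mu=J_\mu$ for $s\ge s_1$. Thus $J^*=J_\mu$ on that half-line. The pairs $(i,s)$ with $0\le s<s_1$ form a finite stochastic shortest path problem with rational terminal costs, in which all policies are proper. Solving it as in [4] gives $J^*(i,0)$ and an optimal policy. The same procedure evaluates any given stationary policy, which answers (Q1). Q.E.D.

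Thus every piecewise polynomial disutility can be handled when the costs have one sign. By Proposition 1, only the affine ones can still be handled after the sign restriction is removed, as it was in [4].

**Appendix: Proof of Lemma 1.** We encode a tape in the digits of a number, as is usual for piecewise affine systems [12]. The difficulty is that every maximization also raises a common baseline of the iterates, by an amount that depends on the computation. We arrange for these amounts to telescope to a square. A related expansion of $x^2$ in piecewise linear terms is used by Yarotsky [24].

*Step* 1: *A queue machine.* A queue machine has a finite state set $Q$ and an alphabet $\{0,\ldots,D\}$, with $D\ge1$. A configuration consists of a state $q$ and a nonempty word $a_0\cdots a_{\ell-1}$. The *instruction* $(q,a_0)$ determines the next state and a word of one or two letters. The letter $a_0$ is removed, and this word is appended. The machine runs forever.

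There is a fixed queue machine, with a state $q^*$, such that from any Turing machine $M$ one can compute a configuration whose run visits $q^*$ exactly when $M$ halts. This is the simulation by clockwise machines in [18], which we recall. Write the configuration of a universal one-tape machine as a word, padded with blanks, in which the scanned cell is marked with the state. The next content of a cell depends only on that cell and its two neighbors. The queue machine remembers the last two letters removed, and on removing a letter it appends the next content of the preceding cell. Successive configurations are separated by a marker, on each side of which one extra blank is appended. The machine enters $q^*$ when it reads a halting mark.

Let $V=Q\times\{0,\ldots,D\}$ be the set of instructions. Choose an integer $\lambda\ge480D^4/z$, and put

$$\gamma=\frac1{20D^2},\qquad\eta=\frac1{16D},\qquad\epsilon=\frac1{z\lambda^2}.$$

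*Step* 2: *A linear description.* To a configuration we associate

$$x=\sum_{i=0}^{\ell-1}a_i\lambda^{-i},\qquad y=\lambda^{1-\ell},\qquad\phi=\bigl(1,\ x,\ y,\ xy,\ y^2,\ (\chi_q)_{q\in Q}\bigr),$$

where $\chi_q$ is 1 if the current state is $q$, and 0 otherwise. All coordinates of $\phi$ lie in $[0,2D]$.

Let $u=(q,a)$ be an instruction. If it appends $b_0$, put $b=b_0$ and $e=1$. If it appends $b_0b_1$, put $b=b_0+b_1/\lambda$ and $e=1/\lambda$. When $u$ is the instruction of the current configuration, the next configuration has

$$x'=\lambda(x-a)+by,\qquad y'=ey,\qquad x'y'=e(\lambda xy-\lambda ay+by^2),\qquad y'^2=e^2y^2.$$

Its indicators $\chi'_q$ are constants determined by $u$. Thus $\phi'=K_u\phi$ for a rational matrix $K_u$ whose rows have $\ell_1$ norm at most $\lambda+\lambda D+2D\le3D\lambda$. For every configuration, every instruction $u$ (correct or not), and every coordinate $i$,

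$$\epsilon\,\bigl|[K_u\phi]_i\bigr|\le\frac{6D^2}{z\lambda}\le\frac\gamma4. \tag{11}$$

Define the *score* of $u=(q,a)$ by

$$\sigma_u(\phi)=x^2-\Bigl(x-a+\frac{by}\lambda\Bigr)^2-(1-\chi_q). \tag{12}$$

The terms in $x^2$ cancel, leaving

$$\sigma_u(\phi)=2ax-a^2-\frac{2b}\lambda(xy-ay)-\frac{b^2}{\lambda^2}y^2-1+\chi_q.$$

So $\sigma_u$ is a linear form in $\phi$. Its coefficients have $\ell_1$ norm at most $4D^2+4D+2\le10D^2$.

The number $x-a+by/\lambda$ is within $4D/\lambda\le\frac14$ of the integer $a_0-a$. By (12), the correct instruction has score at least $x^2-\frac1{16}$. An instruction with the wrong letter has score at most $x^2-\frac9{16}$, and one with the wrong state has score at most $x^2-1$. If $u$ is the correct instruction, we therefore have

$$\sigma_u(\phi)=x^2-\frac{x'^2}{\lambda^2},\qquad\sigma_u(\phi)\ge\sigma_{u'}(\phi)+\tfrac12\quad\forall\,u'\ne u. \tag{13}$$

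*Step* 3: *The transition probabilities.* Let $I$ consist of an element $o$ and two elements $i^+,i^-$ for each coordinate $i$ of $\phi$. To a linear form with coefficients $c_i$, where $\sum_i|c_i|\le1$, we associate a distribution on $I$. It gives probability $|c_i|$ to $i^+$ or $i^-$ according to the sign of $c_i$, and the remaining probability to $o$. If a vector $\zeta\in\mathbb R^I$ satisfies $\zeta_{i^\pm}=\zeta_o\pm\xi_i$ for all $i$, its expectation under this distribution is $\zeta_o+\sum_ic_i\xi_i$.

Let $P_o(u)$ be the distribution associated with the form $\gamma\sigma_u$. Let $P_{i^\pm}(u)$ be the distribution associated with the form

$$\phi\mapsto\gamma\sigma_u(\phi)\pm\epsilon\,[K_u\phi]_i. \tag{14}$$

These forms have $\ell_1$ norm at most $\frac12+3D/(z\lambda)\le1$, as required. By (11) and (13), at the vector $\phi$ of any configuration, the correct instruction maximizes $\gamma\sigma_u(\phi)$ and every one of the expressions (14).

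Let $\phi^t$ and $x_t$ correspond to the configuration at time $t$ of the run associated with $M$. Define

$$\theta_o=\tfrac38,\qquad\theta_{i^\pm}=\tfrac38\pm\eta\,\phi^0_i,\qquad\zeta^t=G^t\theta.$$

The vector $\theta$ lies in $[\frac14,\frac12]^I$, and hence so does every $\zeta^t$. We claim that for all $t\ge0$,

$$\zeta^t_{i^\pm}=\zeta^t_o\pm\eta\,\epsilon^t\phi^t_i, \tag{15}$$

$$\zeta^{t+1}_o=\zeta^t_o+\gamma\eta\,\epsilon^t\Bigl(x_t^2-\frac{x_{t+1}^2}{\lambda^2}\Bigr). \tag{16}$$

Equation (15) holds at $t=0$. Suppose it holds at $t$, and let $u$ be the correct instruction at that time. Since $u$ attains all the maxima that define $G\zeta^t$,

$$\zeta^{t+1}_o=\zeta^t_o+\eta\epsilon^t\gamma\,\sigma_u(\phi^t),\qquad\zeta^{t+1}_{i^\pm}=\zeta^{t+1}_o\pm\eta\epsilon^{t+1}[K_u\phi^t]_i.$$

By (13), the first equation is (16). The second is (15) at $t+1$. This proves the claim.

*Step* 4: *The discounted sum.* Since $z\epsilon=\lambda^{-2}$ and $x_t$ is bounded, (16) gives

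$$\begin{aligned}(1-z)\sum_{t\ge0}z^t\zeta^t_o&=\theta_o+\sum_{t\ge0}z^{t+1}\bigl(\zeta^{t+1}_o-\zeta^t_o\bigr)\\&=\tfrac38+z\gamma\eta\sum_{t\ge0}\bigl(\lambda^{-2t}x_t^2-\lambda^{-2t-2}x_{t+1}^2\bigr)=\tfrac38+z\gamma\eta\,x_0^2.\end{aligned}$$

Let

$$\bar\theta=\frac{\frac38+z\gamma\eta\,x_0^2}{1-z}.$$

This rational number is computable from the initial configuration. It equals $\sum_tz^t\zeta_o^t$, so it lies in $[0,1]$.

Finally, let $j^*=i^+$, where $i$ is the coordinate $\chi_{q^*}$. By (7) and (15),

$$\omega=\eta\sum_{t\ge0}\lambda^{-2t}\,\phi^t_i.$$

This is positive if the run visits $q^*$, and is zero otherwise. Q.E.D.
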